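\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\round}{\operatorname{round}}
\newcommand{\E}{\mathbb E}

\title{A Short Proof of the Communication Bound for\\ Federated Targeted Maximum Likelihood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Institutions that compute a targeted maximum likelihood estimate without sharing records pay for accuracy in messages. Li, Wang and Gan bounded the rounds and bits used by a protocol that sends differences of rounded gradients. We give a short proof of their theorem, with the same assumptions and constants. Everything is charged to one quantity, the distance traveled by the fluctuation parameter. The loss falls at a fixed rate per unit of step length, and the size of a message is at most an affine function of the preceding move. Adding these inequalities proves the theorem. It also shows that the cost of re-centering is paid only once per accepted fit. The same two inequalities bound the description length of the final estimate. For local averaging, we shorten the proof of the personalized convergence bound by means of a convex majorant, again with unchanged constants.
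\end{abstract}

\section{Introduction}\label{sec:intro}
A group of hospitals that wants a joint estimate of a treatment effect may be able to exchange summaries but not patient files. Before it starts, the group needs to know that the computation will stop and how much it will transmit. These questions are delicate for targeted maximum likelihood estimation (TMLE; \citealp{vdl}), which solves a sequence of possibly nonconvex problems and rebuilds its working model after each one.

\citet{lwg}, cited below as LWG, introduced two federated forms of TMLE. Their principal guarantee for the gradient form, FedTMLE-G, is an amortized communication theorem (LWG, Theorem~4.1). It certifies a residual $\delta$ in $O(\delta^{-2})$ rounds. After the first exchange, its bit bound carries no further logarithm of $1/\delta$. Their proof passes from squared gradients to gradient variation, then to a nonlinear bound in the realized numbers of steps and rounds, and finally eliminates those numbers by calculus.

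We prove the theorem by linear accounting. Above the stopping threshold, a gradient step of length $\lambda$ lowers the loss by at least $\lambda\delta/8$. Returning to the origin after a fit is no longer than the outward trip. This bounds both the number of moves and their total length (Lemma~\ref{lem:distance}). A single scalar inequality prices every message by a fixed charge plus a multiple of the last move (Lemma~\ref{lem:price}). The theorem is the sum of these prices (Theorem~\ref{thm:communication}). The proof uses no squared-gradient budget, no Cauchy--Schwarz inequality over time, no Jensen inequality and no maximization over the round count.

We also prove the other two estimation guarantees of LWG. Their statistical bound (LWG, Theorem~4.2) needs the length of a code for the accepted fits, which our two lemmas supply at once (Theorem~\ref{thm:statistical}). Its probabilistic half is already simple, and we keep their argument. Their bound for local averaging with retirement (LWG, Theorem~4.8) needs an estimate of the loss at an average of minimizers. We obtain it by correcting each local loss so that it is convex up to a quartic error (Theorem~\ref{thm:personalized}). Their disclosure results are logically separate and are not treated here.

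\section{Preliminaries}\label{sec:preliminaries}
We follow the notation of LWG. Unmarked vector norms are Euclidean, and $\log$ is the natural logarithm.

\subsection{The target and its statistical error}
The observations $O_1,\ldots,O_n$ are i.i.d.\ with density $p_0\in\mathcal M$, and $P_n$ and $P_0$ denote empirical and population means. The target $\Psi:\mathcal M\to\mathbb R^d$ has efficient influence function (EIF) $D(p)$, with $P_0D(p_0)=\mathbf0$. With $R_2(p,p_0):=\Psi(p)-\Psi(p_0)+P_0D(p)$, we have
\begin{equation}\label{eq:expansion}
\Psi(p)-\Psi(p_0)-P_nD(p_0)=-P_nD(p)+(P_n-P_0)\{D(p)-D(p_0)\}+R_2(p,p_0).
\end{equation}
Targeting produces densities $p^0,p^1,\ldots$ and aims to make the residual $r^k:=\|P_nD(p^k)\|$ small.

\subsection{Fluctuations and local losses}
Let $L$ be a loss. A fluctuation of $p^k$ is a family $\{p^k(\epsilon):\epsilon\in\mathcal E^k\}\subseteq\mathcal M$, where $\mathcal E^k\subseteq\mathbb R^d$ is a neighborhood of the origin, such that
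\begin{equation}\label{eq:score}
p^k(\mathbf0)=p^k,\qquad \nabla_\epsilon L(p^k(\epsilon))(o)\big|_{\epsilon=\mathbf0}=D(p^k)(o).
\end{equation}
The sample is partitioned among $M$ silos, or clients. Silo $m$ has $N_m\geq1$ observations, and $P_{n,m}$ is its empirical mean. Put
\[
\ell_m(p):=P_{n,m}L(p),\qquad \ell_{m,k}(\epsilon):=\ell_m(p^k(\epsilon)),\qquad
\ell_k(\epsilon):=\sum_{m=1}^M\frac{N_m}n\ell_{m,k}(\epsilon).
\]
Then $\nabla\ell_{m,k}(\mathbf0)=P_{n,m}D(p^k)$ and $r^k=\|\nabla\ell_k(\mathbf0)\|$. If $\nabla f$ is $\beta$-Lipschitz on the segment from $u$ to $u+v$, integration along that segment gives the usual descent inequality
\begin{equation}\label{eq:descent}
f(u+v)\leq f(u)+\nabla f(u)^\top v+\tfrac\beta2\|v\|^2.
\end{equation}

\section{Algorithms}\label{sec:algorithms}
Both procedures are those of LWG. All parties share $p^0$, $L$, $D$ and the rule that constructs fluctuations, so each can rebuild $p^k$ from the accepted parameters.

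\subsection{FedTMLE-G: differentially coded gradients}
Let $\beta$ be the smoothness constant in Assumption~\ref{ass:smooth} below. Fix a tolerance $\delta>0$ and a public dyadic mesh $h$ with
\begin{equation}\label{eq:mesh}
\delta/8<h\sqrt d\leq\delta/4.
\end{equation}
An integer $a$ is mapped to $2a+1$ if $a\geq0$ and to $-2a$ otherwise. The result is written in the gamma code of \citet{elias}, a prefix-free code that spends $1+2\lfloor\log_2b\rfloor$ bits on a positive integer $b$. We call this code $\enc$ and apply it to vectors coordinatewise. Thus
\begin{equation}\label{eq:code}
|\enc(a)|\leq1+2\log_2(1+2|a|),\qquad a\in\mathbb Z.
\end{equation}

Write $u_r$ for the fluctuation parameter queried in round $r$. Start with $k=0$ and $u_1=z_{m,0}=q_0=\mathbf0$. In round $r$, silo $m$ and then the server compute
\[
g_{m,r}=\nabla\ell_{m,k}(u_r),\qquad z_{m,r}=\round(g_{m,r}/h),\qquad
q_r=\round\Bigl(\sum_m\frac{N_m}nz_{m,r}\Bigr),
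\]
rounding each coordinate to a nearest integer by a fixed rule. Silo $m$ uploads $\enc(z_{m,r}-z_{m,r-1})$, and the server maintains $\sum_mN_mz_{m,r}$ from these differences. The server sends each silo $\enc(q_r-q_{r-1})$ and a two-bit flag. With $\widetilde g_r:=hq_r$, the flag names one of three actions.
\begin{description}
\item[Step.] If $\|\widetilde g_r\|>3\delta/4$, set $u_{r+1}=u_r-\widetilde g_r/\beta$.
\item[Reset.] Otherwise, if a step has been taken in submodel $k$, accept $\epsilon^k=u_r$. Set $p^{k+1}=p^k(\epsilon^k)$ and $u_{r+1}=\mathbf0$, and increase $k$ by one.
\item[Stop.] Otherwise $u_r=\mathbf0$. Return $p^k$, $\Psi(p^k)$ and the certificate $\|\widetilde g_r\|+h\sqrt d$.
\end{description}
Let $R$ count the rounds, $K$ the resets, and $\mathsf B$ the bits in all messages and flags on all links. As in LWG, setup and transport overhead are not counted. The \emph{fixed-width reference} follows the same rules but sends $z_{m,r}$ and $q_r$ themselves in words of a fixed length.

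\subsection{FedTMLE-LR: local averaging with retirement}
Use either the weights $\alpha_m=1/M$ or the weights $\alpha_m=N_m/n$. At iteration $k$, each remaining client computes a minimizer $\hat\epsilon_m^k$ of $\ell_{m,k}$ over $\mathcal E^k$. Client $m$ retires at the first time $\tau_m\leq\infty$ at which this fit is zero, and keeps its density and fluctuation rule. The clients in $\mathcal A_k:=\{m:k<\tau_m\}$ continue with
\[
\epsilon^k=\frac1{a_k}\sum_{m\in\mathcal A_k}\alpha_m\hat\epsilon_m^k,\qquad
a_k:=\sum_{m\in\mathcal A_k}\alpha_m,\qquad p^{k+1}=p^k(\epsilon^k).
\]
Nothing changes once $\mathcal A_k$ is empty. The density held by client $m$ is $p_m^k:=p^{\min\{k,\tau_m\}}$. Its targeting gap at $p$ is $\Delta_m(p):=\ell_m(p)-\min_\epsilon\ell_m(p(\epsilon))$.

\section{Theoretical Properties}\label{sec:theory}
This section states the hypotheses and results. The proofs are collected in Section~\ref{app:proofs}.

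\subsection{Assumptions}
These are the five assumptions of LWG. The communication theorem uses only the first two and holds for the realized sample. In probabilistic statements, the regularity conditions are assumed almost surely.

\begin{assumption}[Smoothness]\label{ass:smooth}
Each submodel satisfies \eqref{eq:score} and has a working region in $\mathcal E^k$ that includes the origin, all queries and all step segments. On this region every $\nabla\ell_{m,k}$ is $\beta$-Lipschitz, with $\beta>0$. The budget $\Delta:=P_nL(p^0)-\inf_{p\in\mathcal M}P_nL(p)$ is finite. Any finite lower bound for the losses of the densities visited may stand in for this infimum.
\end{assumption}

\begin{assumption}[Re-centering]\label{ass:recentering}
On the working regions, every map $u\mapsto P_{n,m}D(p^k(u))$ is $\kappa$-Lipschitz. Also $\max_m\|\nabla\ell_{m,0}(\mathbf0)\|_\infty\leq G<\infty$.
\end{assumption}

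\begin{assumption}[Decoding and envelope]\label{ass:code}
The public rules are fixed independently of the sample. If the initial state is also independent of it, we condition on that state and put $H_{\mathrm{init}}=0$. Otherwise all its sample-dependent parts are described by a word of length $H_{\mathrm{init}}$ in a prefix-free code fixed in advance. A measurable decoder recovers the final density from the initial state and the accepted parameters. The constant $G$ is deterministic, and $\|D(p)(o)\|_\infty\leq G$ for $P_0$-almost every $o$ whenever $p$ is $p_0$ or a decoded density.
\end{assumption}

\begin{assumption}[Exact local fits]\label{ass:local}
The retained state determines the fluctuation rule. Local minima are attained at interior points, chosen by a fixed measurable rule that picks zero whenever zero is a minimizer. The working region includes the segments from each fit to the other fits, to $\epsilon^k$ and to zero, and those from zero to $-\nabla\ell_{m,k}(\mathbf0)/\beta$. Each $\ell_m$ is at least $\underline\ell_m>-\infty$ on current and retained densities. For $o$ in a common $P_0$-full set, $\epsilon\mapsto L(p(\epsilon))(o)$ is $C^3$ on the working regions. Its gradient has norm at most $G_1>0$. In operator norm, its Hessian is bounded by $\beta$ and its third derivative is $\beta_4$-Lipschitz.
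\end{assumption}

\begin{assumption}[Derivative complexity]\label{ass:cover}
The partition is independent of the observations. A family of states and working regions, fixed before sampling, contains all possible iterates under both weightings and obeys the derivative bounds above. As $(p,\epsilon)$ ranges over this family and $v$ over unit vectors, the functions
\[
v^\top\nabla_\epsilon L(p(\epsilon))/G_1,\qquad v^\top\nabla^2_\epsilon L(p(\epsilon))v/\beta
\]
are measurable, and $\mathcal N_n$ of them form a $1/n$-cover of all of them in the uniform norm on the common full set.
\end{assumption}

\subsection{Communication and statistical accuracy of FedTMLE-G}
Write $A:=\beta\Delta/\delta^2$. The first lemma concerns only the optimization, and the second only the code.

\begin{lemma}[Distance traveled]\label{lem:distance}
Under Assumption~\ref{ass:smooth}, FedTMLE-G stops, and
\[
R-1\leq\frac{64A}3,\qquad \sum_{r=2}^R\|u_r-u_{r-1}\|\leq\frac{16\Delta}\delta,\qquad
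\sum_{k=0}^{K-1}\|\epsilon^k\|\leq\frac{8\Delta}\delta.
\]
\end{lemma}

\begin{lemma}[Price of a message]\label{lem:price}
If $v\in\mathbb Z^d$ and $y\in\mathbb R^d$ satisfy $\|hv-y\|_\infty\leq2h$, then for every $\theta\geq1$,
\[
|\enc(v)|\leq4d\Bigl\{\log_2(3+\theta)+\frac{\|y\|}{\theta\delta}\Bigr\}.
\]
\end{lemma}

The free scale $\theta$ lets a linear bound retain logarithmic dependence on the constants. If a gradient changes by at most $\theta\beta$ per unit distance, then $\theta$ cancels from the second term and survives only inside the logarithm.

\begin{theorem}[Amortized communication; LWG, Theorem~4.1]\label{thm:communication}
Under Assumptions~\ref{ass:smooth}--\ref{ass:recentering}, FedTMLE-G stops with
\[
r^K\leq\delta,\qquad R\leq1+\frac{64\beta\Delta}{3\delta^2},
\]
and, with $C=256$,
\begin{equation}\label{eq:bits}
\mathsf B\leq CMd\Bigl\{\Bigl(1+\frac{\beta\Delta}{\delta^2}\Bigr)\log_2\Bigl(4+\frac\kappa\beta\Bigr)+\log_2\Bigl(2+\frac{G\sqrt d}\delta\Bigr)\Bigr\}.
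\end{equation}
Its iterates coincide with those of the fixed-width reference, provided the words of the latter do not overflow.
\end{theorem}

The value $256$ is also the one reached in LWG's proof. Choosing the scale separately after steps and after resets gives a sharper dependence on $\kappa$.

\begin{corollary}[Re-centering is paid per fit]\label{cor:refined}
Under the same assumptions,
\[
\mathsf B\leq Md\Bigl\{18+\frac{512\beta\Delta}{\delta^2}+8K\log_2\Bigl(1+\frac\kappa{4\beta}\Bigr)+8\log_2\Bigl(2+\frac{G\sqrt d}\delta\Bigr)\Bigr\}.
\]
\end{corollary}

Every step lies in $(h/\beta)\mathbb Z^d$, and hence so does every $\epsilon^k$. The final density is therefore described by the initial word, if any, followed by the gamma code of $K+1$ and the words $\enc(\beta\epsilon^k/h)$ for $k<K$. Let $H_K$ be the total length.

\begin{theorem}[History and statistical error; LWG, Theorem~4.2]\label{thm:statistical}
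Under Assumptions~\ref{ass:smooth}--\ref{ass:recentering}, $H_0=H_{\mathrm{init}}+1$, and for $K\geq1$,
\begin{equation}\label{eq:history}
H_K\leq H_{\mathrm{init}}+1+18Kd\log_2\Bigl(2+\frac{\beta\Delta}{K\delta^2}\Bigr).
\end{equation}
Suppose Assumption~\ref{ass:code} also holds. Let $\xi\in(0,1)$ and $x_K:=H_K\log2+\log(2d/\xi)$. With probability at least $1-\xi$,
\begin{equation}\label{eq:statistical}
\begin{aligned}
\|\Psi(p^K)-\Psi(p_0)-P_nD(p_0)\|\leq{}&\delta+\|R_2(p^K,p_0)\|\\
&+\sqrt{\frac{2x_K}n}\,\|D(p^K)-D(p_0)\|_{L^2(p_0)}+\frac{4G\sqrt d\,x_K}{3n},
\end{aligned}
\end{equation}
where $\|f\|_{L^2(p_0)}^2:=P_0\|f\|^2$. The underlying empirical-process bound holds for all decoded histories at once.
\end{theorem}

\subsection{Personalized targeting}
Let $\zeta:=\sqrt{8\log(4M^2\mathcal N_n/\xi)}$. For $q\in\{2,4\}$, define
\[
V_q^k:=\frac1{2a_k}\sum_{m,j\in\mathcal A_k}\alpha_m\alpha_j\|\hat\epsilon_m^k-\hat\epsilon_j^k\|^q,\qquad
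\chi_k:=\sum_{m\in\mathcal A_k}\frac{\alpha_m}{N_m}\Bigl(1-\frac{\alpha_m}{a_k}\Bigr),
\]
both zero if $\mathcal A_k$ is empty. With $s=|\mathcal A_k|\geq1$, the coefficient $\chi_k$ equals $\frac{s-1}{Ms}\sum_{m\in\mathcal A_k}N_m^{-1}$ for uniform weights and $(s-1)/n$ for sample-size weights.

\begin{theorem}[Targeting with retirement; LWG, Theorem~4.8]\label{thm:personalized}
Under Assumptions~\ref{ass:smooth}, \ref{ass:local} and~\ref{ass:cover}, let $\xi\in(0,1)$ and
\[
W_k:=\frac{2G_1\zeta}3\sqrt{\chi_kV_2^k}+\frac{\beta\zeta}6\sqrt{\chi_kV_4^k}+\frac{\beta_4}{18}V_4^k.
\]
With probability at least $1-\xi$, for all horizons $K\geq1$ and both weightings,
\begin{align*}
\frac1{2\beta K}\sum_{k<K}\sum_{m=1}^M\alpha_m\|P_{n,m}D(p_m^k)\|^2
&\leq\frac1K\sum_{k<K}\sum_{m=1}^M\alpha_m\Delta_m(p_m^k)\\
&\leq\frac1K\sum_{m=1}^M\alpha_m\{\ell_m(p^0)-\underline\ell_m\}+\frac1K\sum_{k<K}W_k.
\end{align*}
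Moreover, $\Delta_m(p_m^k)=0$ and $P_{n,m}D(p_m^k)=\mathbf0$ whenever $k\geq\tau_m$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}
The rounds, bits and description length of FedTMLE-G are all controlled by the distance its parameter travels. Pricing messages linearly in that distance makes the communication theorem a direct sum and confines the effect of re-centering to accepted fits. These are upper bounds for one protocol, and we do not address whether another protocol can do better.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\Large Supplement\end{center}

\section{Related work}\label{app:related}
The algorithms, assumptions and three theorems are due to LWG, and theirs are the only earlier proofs known to us. From their communication proof we keep the rounding estimate, the descent inequality, the pairing of resets with steps, and the comparison of gradients through the old origin. They also reach the path-length bound $8\Delta/\delta$, by applying Cauchy--Schwarz to a sum of squared gradients. To count bits, they use concavity over coordinates and again over rounds, separately for uploads and broadcasts. They then differentiate $u\log_2(3+c/\sqrt u)$ to remove the realized counts. The first round and the history code each have their own calculation. Lemma~\ref{lem:price} replaces all of these code-length calculations. Their route gives an intermediate trajectory-dependent bit bound, which is not part of their theorem and which we do not rederive.

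Bounding a trajectory's length by making the decrease proportional to the step is a classical device. It goes back to work of \L ojasiewicz and was developed for descent methods by \citet{absil}; see \citet{gupta} for other path-length bounds. Replacing a logarithm by an affine majorant is also standard. Gradient differences are compressed by \citet{diana}, differential quantization is studied by \citet{lin}, and Elias codes are applied to gradients by \citet{qsgd}. For strongly convex objectives, \citet{ak} use two-stage quantization with a per-round cost that does not depend on the final accuracy. Their analysis relies on contraction toward a minimizer, which is unavailable here.

The concentration part of Theorem~\ref{thm:statistical} is LWG's use of the Occam argument of \citet{occam}, and we claim no new idea there. For Theorem~\ref{thm:personalized}, the covering argument, the symmetrization, the telescoping and the Taylor identity \eqref{eq:taylor} are theirs. They combine that identity with a second integral identity, a bound on the Hessians at pairs of minimizers, and two convexity arguments. We read \eqref{eq:taylor} in both directions. This removes the second identity and the pairwise curvature bound, and leaves one convexity argument.

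\section{Proofs of all results}\label{app:proofs}
Sections~\ref{app:distance}--\ref{app:communication} form the complete proof of the communication theorem and use no outside result. The remaining proofs use the inequalities of Kraft, Bernstein and Hoeffding, which are stated where needed.

\subsection{Proof of Lemma~\ref{lem:distance}}\label{app:distance}
\begin{proof}
Let $g_r:=\sum_m(N_m/n)g_{m,r}=\nabla\ell_k(u_r)$. Each rounding moves a gradient coordinate by at most $h/2$, so
\begin{equation}\label{eq:rounding}
\|hz_{m,r}-g_{m,r}\|_\infty\leq h/2,\qquad \|hq_r-g_r\|_\infty\leq h,\qquad \|\widetilde g_r-g_r\|\leq h\sqrt d\leq\delta/4.
\end{equation}
A step has length $\lambda=\|\widetilde g_r\|/\beta>3\delta/(4\beta)$. The pooled gradient is $\beta$-Lipschitz, being an average of such maps. By \eqref{eq:descent}, the step lowers the pooled loss by at least
\[
\frac{g_r^\top\widetilde g_r}\beta-\frac{\|\widetilde g_r\|^2}{2\beta}
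\geq\lambda\Bigl(\frac{\|\widetilde g_r\|}2-\frac\delta4\Bigr)\geq\frac{\lambda\delta}8.
\]
A reset leaves the loss unchanged, since $\ell_{k+1}(\mathbf0)=\ell_k(\epsilon^k)$. In any initial part of the run, the steps therefore have total length at most $8\Delta/\delta$, and so they number at most $32A/3$.

Each reset directly follows a step. Its length $\|\epsilon^k\|$ is at most the total length of the steps in submodel $k$, which gives the third bound. Resets thus at most double both the number of moves and their total length. Every round except a stopping round makes a move, so the run stops and the first two bounds follow.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:price}}
\begin{proof}
Put $w_j:=\sqrt d\,|y_j|/(\theta\delta)$. By \eqref{eq:mesh}, $|v_j|\leq2+8\theta w_j$. Since $(3+\theta)^2\geq\max\{16,12\theta\}$, and $4^t\geq e^t\geq et\geq8t/3$ for $t\geq0$,
\[
2(1+2|v_j|)\leq10+32\theta w_j\leq\tfrac83(3+\theta)^2\bigl(\tfrac14+w_j\bigr)\leq(3+\theta)^2\,4^{1/4+w_j}.
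\]
Taking logarithms and using \eqref{eq:code} gives $|\enc(v_j)|\leq4\log_2(3+\theta)+4w_j$. Sum over $j$ and use $\|y\|_1\leq\sqrt d\,\|y\|$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:communication} and Corollary~\ref{cor:refined}}\label{app:communication}
\begin{proof}[Proof of the theorem]
Lemma~\ref{lem:distance} gives termination and the round bound. The last query is at an origin, so \eqref{eq:rounding} gives $r^K=\|g_R\|\leq\|\widetilde g_R\|+h\sqrt d\leq\delta$. Adding decoded differences recovers $z_{m,r}$ and $q_r$ exactly. By induction on $r$, the fixed-width reference therefore takes the same actions and visits the same states.

To count bits, set $g_{m,0}=g_0=\mathbf0$. By \eqref{eq:rounding}, Lemma~\ref{lem:price} applies to each upload with $y=g_{m,r}-g_{m,r-1}$. It applies to the broadcast with $y=g_r-g_{r-1}$, which is an average of these vectors. Round $r$ has $2M$ messages and $2M$ flag bits, so for any $\theta\geq1$ it costs at most
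\begin{equation}\label{eq:round}
Md\Bigl\{2+8\log_2(3+\theta)+\frac8{\theta\delta}\max_m\|g_{m,r}-g_{m,r-1}\|\Bigr\}.
\end{equation}
In the first round the maximum is at most $G\sqrt d$. After a step it is at most $\beta\|u_r-u_{r-1}\|$. After a reset it is at most $(\kappa+\beta)\|u_r-u_{r-1}\|$, because the move has length $\|\epsilon^k\|$ and, by \eqref{eq:score},
\[
g_{m,r}-g_{m,r-1}=P_{n,m}\{D(p^k(\epsilon^k))-D(p^k(\mathbf0))\}+\{\nabla\ell_{m,k}(\mathbf0)-\nabla\ell_{m,k}(\epsilon^k)\}.
\]
Take $\theta=1+G\sqrt d/\delta$ in the first round and $\theta=1+\kappa/\beta$ afterwards. With $b:=\log_2(4+\kappa/\beta)\geq2$, summing \eqref{eq:round} gives
\[
\frac{\mathsf B}{Md}\leq18+8\log_2\Bigl(2+\frac{G\sqrt d}\delta\Bigr)+(2+8b)(R-1)+\frac{8\beta}\delta\sum_{r=2}^R\|u_r-u_{r-1}\|.
\]
By Lemma~\ref{lem:distance}, the last two terms total at most $9b\cdot64A/3+128A\leq256Ab$. This proves \eqref{eq:bits}.
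\end{proof}

\begin{proof}[Proof of the corollary]
Take $\theta=1$ instead after each step. The term $(2+8b)(R-1)$ becomes $18(R-1)+8K(b-2)$, which is at most $384A+8K\log_2(1+\kappa/(4\beta))$. The other terms are unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:statistical}}
\begin{proof}
The gamma code of $K+1$ has at most $1+2K$ bits, and exactly one bit when $K=0$. For $K\geq1$, apply Lemma~\ref{lem:price} with $y=\beta\epsilon^k$ and $\theta=1+8A/K$. Lemma~\ref{lem:distance} gives $\sum_k\beta\|\epsilon^k\|/\delta\leq8A\leq K\theta$. Hence
\[
\sum_{k<K}|\enc(\beta\epsilon^k/h)|\leq4Kd\{\log_2(4+8A/K)+1\}\leq16Kd\log_2(2+A/K),
\]
where we used $8+16t\leq(2+t)^4$ for $t\geq0$. This proves \eqref{eq:history}.

The complete descriptions form a prefix-free code, because each part is self-delimiting and $K$ fixes the number of parts. Kraft's inequality \citep[Chapter~5]{ct} states that $\sum_w2^{-|w|}\leq1$ over such a code. Bernstein's inequality \citep[Theorem~2.10]{blm} states that, for a fixed function with $|f|\leq c$ and for $x>0$,
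\[
\mathbb P\Bigl\{|(P_n-P_0)f|>\sqrt{2xP_0f^2/n}+cx/(3n)\Bigr\}\leq2e^{-x}.
\]
A valid word $w$ determines a density $p_w$ that does not depend on the sample, after conditioning on the initial state if that state is independent. Apply Bernstein's inequality to each coordinate of $f_w:=D(p_w)-D(p_0)$, with $c=2G$ and $x_w:=|w|\log2+\log(2d/\xi)$. By Kraft's inequality, the failure probabilities total at most $\xi$. Outside these failures, the triangle inequality in $\mathbb R^d$ gives, for every $w$,
\[
\|(P_n-P_0)f_w\|\leq\sqrt{2x_w/n}\,\|f_w\|_{L^2(p_0)}+2G\sqrt d\,x_w/(3n).
\]
Insert the realized word in \eqref{eq:expansion} and use $r^K\leq\delta$ to obtain \eqref{eq:statistical}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:personalized}}
\begin{proof}
\emph{Comparing clients.} Put $\sigma_{mj}:=\zeta(N_m^{-1}+N_j^{-1})^{1/2}$ for $m\ne j$, and $\sigma_{mm}:=0$. By \citet[Theorem~2]{hoeffding}, a sum of independent variables with range lengths $c_i$ differs from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum_ic_i^2)$. Condition on the partition. For $m\neq j$, each member $f$ of the cover has $|f|\leq1$ and hence
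\[
\mathbb P\{|(P_{n,m}-P_{n,j})f|>\sigma_{mj}/2\}\leq2e^{-\zeta^2/8}=\xi/(2M^2\mathcal N_n).
\]
Passing from the cover to the whole class adds at most $2/n\leq\sigma_{mj}/2$, since $\zeta\geq2$ and $N_m^{-1}+N_j^{-1}\geq4/n$. Take a union bound and then suprema over unit vectors. With probability at least $1-\xi$, for all pairs of clients and throughout the fixed family,
\begin{equation}\label{eq:compare}
\|\nabla_\epsilon(\ell_m-\ell_j)(p(\epsilon))\|\leq G_1\sigma_{mj},\qquad
\|\nabla_\epsilon^2(\ell_m-\ell_j)(p(\epsilon))\|_{\mathrm{op}}\leq\beta\sigma_{mj}.
\end{equation}
The rest of the proof is deterministic on this event.

\emph{A convex majorant.} Fix $k$ with $\mathcal A_k\neq\varnothing$. Write $f_m=\ell_{m,k}$, $y_m=\hat\epsilon_m^k$ and $\bar y=\epsilon^k$. Define
\begin{align*}
F_m(y)&:=f_m(y)-f_m(y_m)-\tfrac13\nabla f_m(y)^\top(y-y_m),\\
U_m(y)&:=\tfrac16(y-y_m)^\top\nabla^2f_m(y_m)(y-y_m)+\tfrac{\beta_4}{72}\|y-y_m\|^4.
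\end{align*}
As $y_m$ is an interior minimizer, $\nabla f_m(y_m)=\mathbf0$ and $U_m$ is convex on $\mathbb R^d$. Let $y$ be $\bar y$ or one of the fits, and put $\phi(t)=f_m(y_m+t(y-y_m))$. Then $\phi'''$ is Lipschitz, with $|\phi^{(4)}|\leq\beta_4\|y-y_m\|^4$ almost everywhere. Expand $\phi(1)$ and $\phi'(1)$ at zero with integral remainders. The factor $1/3$ cancels the cubic term, leaving
\begin{equation}\label{eq:taylor}
F_m(y)=\phi(1)-\phi(0)-\tfrac13\phi'(1)=\tfrac16\phi''(0)-\tfrac16\int_0^1t(1-t)^2\phi^{(4)}(t)\,dt.
\end{equation}
Since $\int_0^1t(1-t)^2dt=1/12$,
\[
F_m(y)\leq U_m(y)\leq F_m(y)+\tfrac{\beta_4}{36}\|y-y_m\|^4.
\]
Draw $I$ and $J$ independently from $\mathcal A_k$ with probabilities $\alpha_m/a_k$. Let $\E$ average over these indices only, and set $v:=y_J-y_I$. As $\bar y=\E y_J$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E F_I(\bar y)\leq\E U_I(\bar y)\leq\E U_I(y_J)\leq\E F_I(y_J)+\tfrac{\beta_4}{36}\E\|v\|^4.
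\end{equation}

\emph{Exchanging the two clients.} Let $\psi(t):=(f_I-f_J)(y_I+tv)$. Stationarity of the two fits and one integration by parts give
\[
F_I(y_J)+F_J(y_I)=\psi(1)-\psi(0)-\tfrac13\{\psi'(0)+\psi'(1)\}
=\tfrac13\int_0^1\{\psi'(t)+(1-2t)\psi''(t)\}\,dt.
\]
Exchanging $I$ and $J$ preserves their joint law and reverses $v$. By \eqref{eq:compare} and $\int_0^1|1-2t|\,dt=1/2$,
\begin{align*}
\E F_I(y_J)&\leq\tfrac{G_1}6\E[\sigma_{IJ}\|v\|]+\tfrac\beta{12}\E[\sigma_{IJ}\|v\|^2],\\
\E[\nabla f_I(\bar y)^\top(\bar y-y_I)]&=\tfrac12\E[\nabla(f_I-f_J)(\bar y)^\top v]\leq\tfrac{G_1}2\E[\sigma_{IJ}\|v\|].
\end{align*}
Substituting both bounds in \eqref{eq:jensen} yields
\[
\E[f_I(\bar y)-f_I(y_I)]\leq\tfrac{G_1}3\E[\sigma_{IJ}\|v\|]+\tfrac\beta{12}\E[\sigma_{IJ}\|v\|^2]+\tfrac{\beta_4}{36}\E\|v\|^4.
\]
By definition, $a_k\E\sigma_{IJ}^2=2\zeta^2\chi_k$ and $a_k\E\|v\|^q=2V_q^k$. Multiply by $a_k$ and apply Cauchy--Schwarz to get
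\begin{equation}\label{eq:averaging}
\sum_{m\in\mathcal A_k}\alpha_m\{\ell_{m,k}(\epsilon^k)-\ell_{m,k}(\hat\epsilon_m^k)\}\leq W_k.
\end{equation}

\emph{Summing over iterations.} A retired client keeps a submodel in which the origin is an interior minimizer. Its gap is therefore zero, and so is its EIF mean by \eqref{eq:score}. For every client,
\[
\Delta_m(p_m^k)=\ell_m(p_m^k)-\ell_m(p_m^{k+1})+
\begin{cases}\ell_{m,k}(\epsilon^k)-\ell_{m,k}(\hat\epsilon_m^k),&m\in\mathcal A_k,\\0,&m\notin\mathcal A_k.\end{cases}
\]
Multiply by $\alpha_m$ and sum over $m$ and $k<K$. The losses telescope, and \eqref{eq:averaging} gives the second inequality of the theorem. For an active client, \eqref{eq:descent} at the trial point $-\nabla\ell_{m,k}(\mathbf0)/\beta$ gives $\Delta_m(p^k)\geq\|P_{n,m}D(p^k)\|^2/(2\beta)$. For a retired client, the gap and the EIF mean both vanish. This proves the first inequality.
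\end{proof}

\end{document}
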